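\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[noadjust,compress]{cite}

\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\rmA}{{\rm A}}
\newcommand{\rmC}{{\rm C}}
\newcommand{\rmQ}{{\rm Q}}
\newcommand{\rmR}{{\rm R}}
\newcommand{\rmP}{{\rm P}}
\newcommand{\rmX}{{\rm X}}
\newcommand{\Pc}{P_{\rm c}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\title{\LARGE \bf Monotonicity from Concavity in Transmission Scheduling\\
for Remote State Estimation with a Hidden Binary Channel Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a sensor that sends state estimates over a lossy channel
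whose binary Markov mode is hidden. Sasahara proved that the optimal discounted
cost increases with the holding time and with the belief in the unfavorable mode,
provided that the mode kernel is totally positive of order two (TP2) and the
success probabilities meet a standard stability bound. That proof folds the
transition kernels and carries the likelihood ratio order through Bayes' rule.
We give a shorter proof under the same assumptions, with no analysis of the order
properties of Bayes' rule. The expected future cost is concave in the predicted
belief, and a two-line estimate shows that it is largest when the unfavorable
mode is certain. It is therefore increasing. The threshold structure of the
associated stopping problem follows at once.
\end{abstract}

\section{INTRODUCTION}

In a networked control system, the accuracy of a remote estimator is limited by
the packets that the channel drops~\cite{sinopoli}. A sensor can spend power or
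other resources to reduce these losses, and transmission scheduling asks when it
should do so.

Much of the theory of this problem is structural. When the scheduler sees the
whole state, value functions are typically monotone in the holding time, that is,
the time since the last delivery, and optimal policies are described by
thresholds~\cite{leong,wu}. A hidden channel mode turns the problem into a
partially observable Markov decision process (POMDP). The classical monotonicity
results for POMDPs rest on stochastic orders and on total positivity of order two
(TP2)~\cite{albright,lovejoy}, and they do not apply directly because the
holding-time kernel is not TP2~\cite{liu}. Sasahara~\cite{sasahara} removed this
obstacle for two modes by \emph{state-space folding}, which replaces that kernel
with a TP2 one. Mitsuhashi and Sasahara~\cite{mitsuhashi} extended the same
argument to finitely many modes.

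However, these proofs pass through a chain of intermediate results. Three folded
kernels are shown to be TP2. General preservation theorems then show that the
posterior increases with the prior and with the observation, and that the law of
the observation increases in the likelihood ratio order. Only then can the
induction on the value function begin.

This paper proves the main theorem of~\cite{sasahara} without that chain. The
setting is unchanged: two modes, finitely many actions, discounted cost, a TP2
mode kernel, and a stability bound. We use the fact that \emph{a concave function
on $[0,1]$ that is largest at $1$ is increasing}. It then suffices to compare each
belief with certainty of the unfavorable mode, which no observation can alter.
The threshold theorem of~\cite{sasahara} follows, with an infinite threshold
allowed where stopping is never optimal. We also obtain the Bellman equation from
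a one-step contraction, in place of the multi-step one in~\cite{sasahara}. We do
not reprove the multi-mode theorem of~\cite{mitsuhashi}.

The tools themselves are known. Concavity in the belief goes back to
{\AA}str\"om~\cite{astrom}, and our one-line verification of it is that of
Smallwood and Sondik~\cite{smallwood}. Monotonicity is deduced from concavity and
an endpoint maximum in, for example, the persuasion model
of~\cite[Sec.~6.2]{ashkenazi}. Monotonicity and concavity are proved side by side
in~\cite[Lemmas~1 and~2]{wang} for an on--off channel, where each transmission
reveals the mode. The contribution here is the endpoint
estimate~\eqref{eq:endpoint}, which lets these tools replace the TP2 analysis.

Section~\ref{sec:pre} records an elementary lemma and Section~\ref{sec:prob}
states the model. The theorems are proved in Section~\ref{sec:mono}.
Section~\ref{sec:num} works through an example, and Section~\ref{sec:conc} closes
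the paper. The Appendix justifies value iteration.

\emph{Notation:}
The symbols $\mathbb{Z}_+$, $\Tr$, $\rho$, $\|\cdot\|_2$, and $\preceq$ stand for
the nonnegative integers, the trace, the spectral radius, the spectral norm, and
the semidefinite order. Monotonicity is never meant strictly.

\section{MATHEMATICAL PRELIMINARIES}
\label{sec:pre}

\begin{defin}
A function on $[0,1]$ is \emph{piecewise linear concave} (PLC) if it is the
minimum of finitely many affine functions.
\end{defin}

PLC functions are concave and continuous. The class is closed under finite sums,
finite minima, multiplication by nonnegative constants, and affine substitutions
$[0,1]\to[0,1]$.

\begin{lem}\label{lem:endpoint}
If $f:[0,1]\to\mathbb{R}$ is concave and $f(p)\leq f(1)$ for all $p$, then $f$ is
increasing.
\end{lem}
\begin{proof}
For $p\leq q\leq1$, concavity gives $f(q)\geq\min\{f(p),f(1)\}=f(p)$.
\end{proof}

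\section{PROBLEM FORMULATION}
\label{sec:prob}

\subsection{Estimator, Scheduler, Channel}

The model is that of~\cite{sasahara}. The plant is
${\rm x}_{t+1}=\rmA{\rm x}_t+{\rm w}_t$, ${\rm y}_t=\rmC{\rm x}_t+{\rm v}_t$,
with independent white Gaussian noises of covariances $\rmQ\succeq0$ and
$\rmR\succ0$, where $(\rmA,\rmC)$ is observable and $(\rmA,\sqrt{\rmQ})$ is
controllable. The sensor runs a Kalman filter in steady state. Its error
covariance $\bar{\rmP}\succeq0$ solves $\bar{\rmP}=\tilde g(h(\bar{\rmP}))$, where
\begin{align*}
h(\rmX)&\coloneqq\rmA\rmX\rmA^{\sf T}+\rmQ,\\
\tilde g(\rmX)&\coloneqq
\rmX-\rmX\rmC^{\sf T}(\rmC\rmX\rmC^{\sf T}+\rmR)^{-1}\rmC\rmX.
\end{align*}
The sensor sends its estimate to a remote estimator. The holding time
$\tau_t\in\mathbb{Z}_+$ returns to $0$ after a successful transmission and grows
by one after a failure. The remote mean-squared error at holding time $\tau$ is
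$c_{\rm s}(\tau)\coloneqq\Tr h^\tau(\bar{\rmP})$, with $h^\tau$ the $\tau$th
iterate of $h$. We include a proof of the following standard fact~\cite{leong}.

\begin{prop}\label{prop:cost}
The function $c_{\rm s}$ is increasing.
\end{prop}
\begin{proof}
We have $\bar{\rmP}=\tilde g(h(\bar{\rmP}))\preceq h(\bar{\rmP})$. Apply
$h^\tau$, which preserves $\preceq$, and take traces.
\end{proof}

The channel has a hidden mode $\theta_t\in\{0,1\}$. At time $t$ the scheduler
picks $a_t$ from a finite set $\mcal{A}$ and pays
$c(\tau_t,a_t)\coloneqq c_{\rm s}(\tau_t)+c_{\rm a}(a_t)$, where
$c_{\rm a}:\mcal{A}\to\mathbb{R}$. The next mode $\theta_{t+1}$ is drawn from
$\Pc(\cdot|\theta_t,a_t)$. The transmission then succeeds with probability
$\lambda(\theta_{t+1},a_t)\in[0,1]$, and an acknowledgment tells the scheduler the
outcome. Mode $1$ is the unfavorable one:
\begin{equation}\label{eq:modes}
\lambda(0,a)\geq\lambda(1,a)\quad\text{for all }a\in\mcal{A}.
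\end{equation}

\begin{assum}\label{as:tp2}
For every $a$, the mode kernel is TP2, that is,
$\Pc(0|0,a)\Pc(1|1,a)\geq\Pc(1|0,a)\Pc(0|1,a)$.
\end{assum}

Since $\Pc(0|\theta,a)=1-\Pc(1|\theta,a)$, this just says that
$\Pc(1|1,a)\geq\Pc(1|0,a)$.

\subsection{POMDP Formulation}

The scheduler minimizes $\Exp[\sum_{t\geq0}\gamma^tc(\tau_t,a_t)]$ for a given
$\gamma\in(0,1)$. Its information state is $(\tau,b)$, where the belief $b$ is the
conditional probability that the current mode is $1$. Under action $a$, the next
mode is $1$ with probability
\[
\hat b(b,a)\coloneqq(1-b)\Pc(1|0,a)+b\Pc(1|1,a).
\]
This \emph{predicted belief} is affine in $b$, and it is increasing in $b$ under
Assumption~\ref{as:tp2}.

Given a predicted belief $p\in[0,1]$, the success probability and the posteriors
after a success and after a failure are
\begin{gather*}
\sigma(p)\coloneqq(1-p)\lambda(0,a)+p\lambda(1,a),\\
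S(p)\coloneqq\frac{p\lambda(1,a)}{\sigma(p)},\qquad
F(p)\coloneqq\frac{p(1-\lambda(1,a))}{1-\sigma(p)},
\end{gather*}
with $a$ suppressed on the left. If a denominator vanishes, so does its
numerator, and we set $0/0\coloneqq1$. This convention affects only outcomes of
probability zero, and it ensures that $S(1)=F(1)=1$ in all cases.

For a function $Q(\tau,b,a)$, put $V\coloneqq\min_aQ(\cdot,\cdot,a)$. The Bellman
operator is
\begin{equation}\label{eq:bellman}
(\mathfrak{T}Q)(\tau,b,a)\coloneqq c(\tau,a)+\gamma\,G_{\tau,a}(\hat b(b,a)),
\end{equation}
where the expected future cost is
\begin{equation}\label{eq:G}
\begin{split}
G_{\tau,a}(p)\coloneqq{}&\sigma(p)V(0,S(p))\\
&+(1-\sigma(p))V(\tau+1,F(p)).
\end{split}
\end{equation}
This is the operator of~\cite{sasahara}. As in the folded form given there, we
list only the two possible next holding times.

Because $c_{\rm s}$ may be unbounded, the stability bound of~\cite{sasahara} is
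imposed as well.

\begin{assum}\label{as:stab}
With $\ul\lambda\coloneqq\min_{\theta,a}\lambda(\theta,a)$, we have
$(1-\ul\lambda)\rho(\rmA)^2<1$.
\end{assum}

\begin{prop}\label{prop:vi}
Under Assumption~\ref{as:stab}, the iterates $Q_0\coloneqq0$,
$Q_{n+1}\coloneqq\mathfrak{T}Q_n$ converge, uniformly in $(b,a)$ for each $\tau$,
to a solution $Q$ of $\mathfrak{T}Q=Q$. The function $V=\min_aQ$ is the optimal
cost, and choosing a minimizing action at every step is optimal.
\end{prop}

The Appendix contains the proof. From now on, $Q$ and $V$ denote this
$Q$-function and this value function.

\section{MONOTONICITY PROPERTIES}
\label{sec:mono}

\subsection{Issue: Comparing Two Arbitrary Beliefs}

Monotonicity in $\tau$ is easy, because $\hat b$, $\sigma$, $S$, and $F$ do not
involve $\tau$. The difficulty lies in the belief. Raising $p$ in~\eqref{eq:G}
moves both posteriors and also shifts weight from one term to the other. A direct
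comparison therefore needs to know that $S$ is increasing, that $F$ is
increasing, and that $S\leq F$. The folded kernels of~\cite{sasahara,mitsuhashi}
serve to establish these facts.

\subsection{Core Idea: Comparing Only with Certainty}

We use none of the three. By Lemma~\ref{lem:endpoint}, it is enough to compare
$p$ with $1$. At $p=1$ both posteriors equal $1$, and at any other $p$ they are at
most $1$ simply because they are probabilities.

\subsection{Monotonicity of the Value Function}

The following is~\cite[Theorem~1]{sasahara}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:prob}, suppose that Assumptions~\ref{as:tp2}
and~\ref{as:stab} hold. Then $V(\tau,b)$ and, for each $a\in\mcal{A}$,
$Q(\tau,b,a)$ are increasing in both $\tau$ and $b$.
\end{theorem}

\begin{proof}
We show by induction that $Q_n$ is increasing in $\tau$, PLC in $b$, and
increasing in $b$. This is clear for $Q_0=0$. Suppose that it holds for $Q_n$, and
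hence for $V_n\coloneqq\min_aQ_n$. Fix $a$, and let $G=G_{\tau,a}$ be given
by~\eqref{eq:G} with $V_n$ in place of $V$.

\emph{Increasing in $\tau$.} The holding time enters $Q_{n+1}$ only through
$c_{\rm s}(\tau)$ and $V_n(\tau+1,\cdot)$, and both increase with $\tau$.

\emph{PLC in $b$.} Writing $V_n(0,b)=\min_i(u_i+v_ib)$, we get
\[
\sigma(p)V_n(0,S(p))=\min_i\bigl(u_i\sigma(p)+v_i\lambda(1,a)p\bigr),
\]
which is PLC because $\sigma$ is affine. The same computation, with $1-\sigma(p)$
and $1-\lambda(1,a)$, applies to the failure term. So $G$ is PLC, and
by~\eqref{eq:bellman} so is $Q_{n+1}(\tau,\cdot,a)$.

\emph{Increasing in $b$.} For every $p\in[0,1]$,
\begin{equation}\label{eq:endpoint}
\begin{split}
G(p)&\leq\sigma(p)V_n(0,1)+(1-\sigma(p))V_n(\tau+1,1)\\
&\leq\sigma(1)V_n(0,1)+(1-\sigma(1))V_n(\tau+1,1)\\
&=G(1).
\end{split}
\end{equation}
The first line holds because $V_n$ increases in $b$. The second holds because
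$\sigma(p)\geq\sigma(1)$ by~\eqref{eq:modes} and $V_n(0,1)\leq V_n(\tau+1,1)$. The
third holds because $S(1)=F(1)=1$. By Lemma~\ref{lem:endpoint}, $G$ is increasing.
Since $\hat b$ increases in $b$, so does $Q_{n+1}$.

This completes the induction. By Prop.~\ref{prop:vi}, both monotonicity
properties pass to the limit $Q$, and then to $V=\min_aQ$.
\end{proof}

\subsection{Threshold Structure of the Stopping Policy}

In the stopping problem of~\cite{sasahara}, $\mcal{A}=\{0,1\}$. Action $0$
continues, with $c_{\rm a}(0)=0$, and action $1$ ends the process at a total cost
$c_{\rm stop}\in\mathbb{R}$. Thus~\eqref{eq:bellman} is kept for $a=0$, while
$(\mathfrak{T}Q)(\tau,b,1)\coloneqq c_{\rm stop}$. The Appendix proves
Prop.~\ref{prop:vi} for this operator too.

\begin{theorem}\label{thm:stop}
In the stopping problem under Assumptions~\ref{as:tp2} and~\ref{as:stab}, there
is a decreasing function $b_{\rm th}:\mathbb{Z}_+\to[0,1]\cup\{+\infty\}$ such
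that it is optimal to stop exactly when $b\geq b_{\rm th}(\tau)$.
\end{theorem}

\begin{proof}
A constant has all three properties in the induction above, so that induction
applies unchanged. Hence $Q(\tau,b,0)$ is increasing in $\tau$ and $b$. It is
continuous in $b$ as a uniform limit of PLC functions. The stopping set
$\{b:Q(\tau,b,0)\geq c_{\rm stop}\}$ is therefore empty or a closed interval
ending at $1$, and it grows with $\tau$. Let $b_{\rm th}(\tau)$ be its infimum,
with $\inf\emptyset=+\infty$.
\end{proof}

This is~\cite[Theorem~2]{sasahara}, where the threshold is written with values in
$[0,1]$. The value $+\infty$ has to be admitted. If $c_{\rm stop}$ exceeds the
finite cost of continuing forever from $(\tau,1)$, then stopping there is not
optimal, although every threshold in $[0,1]$ would prescribe it.

\section{NUMERICAL EXAMPLE}
\label{sec:num}

One step of the induction can be followed by hand. Take $\rmA=\rmC=\rmQ=1$ and
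$\rmR=2$, so that $\bar{\rmP}=1$ and $c_{\rm s}(\tau)=1+\tau$. Consider the
stopping problem with $\gamma=1/2$, $c_{\rm stop}=3$, $\lambda(0,0)=3/4$,
$\lambda(1,0)=1/4$, and a mode that never changes. Two iterations give
\[
V_2(0,b)=\tfrac{13+2b}{8},\qquad
V_2(1,b)=\min\bigl\{\tfrac{11+2b}{4},\,3\bigr\}.
\]
For $n=2$, $\tau=0$, and $a=0$, the estimate~\eqref{eq:endpoint} reads
\begin{align*}
32\,G(p)&=\min\{61+32p,\ 63+24p\}\\
&\leq69+18p\leq87=32\,G(1).
\end{align*}
The concave function $G$ lies below an increasing line and meets it at $p=1$,
which forces $G$ to be increasing.

\section{CONCLUSION}
\label{sec:conc}

For a hidden binary mode, and under the assumptions of~\cite{sasahara},
monotonicity of the value function follows from concavity and a single comparison
with the worst belief. The argument relies on the beliefs forming an interval.
With three or more modes, a maximum at the worst vertex gives monotonicity only
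along segments ending at that vertex, and we refer to~\cite{mitsuhashi} for the
full likelihood ratio order.

\appendix

We prove Prop.~\ref{prop:vi} by the classical method of weighted supremum
norms~\cite{wessels}. Adding a constant to the geometric weight
of~\cite{sasahara} makes $\mathfrak{T}$ itself a contraction.

\begin{proof}
By Assumption~\ref{as:stab} and $\gamma<1$, we can choose
$r>\max\{1,\rho(\rmA)^2\}$ and $\kappa\in(\gamma,1)$ with
$\gamma(1-\ul\lambda)r\leq\kappa$. Put $M\coloneqq\gamma/(\kappa-\gamma)$, so that
$\gamma(1+M)=\kappa M$, and let $w(\tau)\coloneqq r^\tau+M$. Every success
probability $\sigma$ lies in $[\ul\lambda,1]$, and hence
\begin{equation}\label{eq:drift}
\begin{split}
&\gamma\bigl[\sigma w(0)+(1-\sigma)w(\tau+1)\bigr]\\
&\qquad\leq\gamma(1-\ul\lambda)r^{\tau+1}+\gamma(1+M)\leq\kappa w(\tau).
\end{split}
\end{equation}

Let $\mcal{B}$ be the Banach space of functions $f(\tau,b,a)$ with finite norm
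$\sup|f(\tau,b,a)|/w(\tau)$. Since $\rho(\rmA/\sqrt r)<1$, we have
$\|\rmA^t\|_2^2=O(r^t)$. As $r>1$, it follows that
\[
0\leq c_{\rm s}(\tau)\leq\|\rmA^\tau\|_2^2\Tr\bar{\rmP}
+\sum_{t<\tau}\|\rmA^t\|_2^2\Tr\rmQ=O(r^\tau).
\]
Thus $\mathfrak{T}0=c\in\mcal{B}$. By~\eqref{eq:drift} and the inequality
$|\min_af-\min_af'|\leq\max_a|f-f'|$, the operator $\mathfrak{T}$ maps $\mcal{B}$
into itself and is a contraction with modulus $\kappa$. Banach's theorem gives a
unique fixed point $Q\in\mcal{B}$ and the stated convergence.

It remains to identify $V$. Fix $(\tau_0,b_0)$ and any policy, possibly randomized
and history dependent. By~\eqref{eq:drift},
$\Exp[\gamma^tw(\tau_t)]\leq\kappa^tw(\tau_0)$. So the expected cost series
converges absolutely, and $\Exp[\gamma^nV(\tau_n,b_n)]\to0$. Applying
$V\leq Q=\mathfrak{T}Q$ at $n$ successive steps gives
\[
V(\tau_0,b_0)\leq
\Exp\Bigl[\sum_{t<n}\gamma^tc(\tau_t,a_t)+\gamma^nV(\tau_n,b_n)\Bigr],
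\]
with equality if every $a_t$ minimizes $Q(\tau_t,b_t,\cdot)$. Letting
$n\to\infty$ proves the claim.

In the stopping problem, the component $a=1$ of $\mathfrak{T}f$ is a constant
independent of $f$, so $\mathfrak{T}$ is still a contraction of $\mcal{B}$. The
preceding paragraph applies when stopping is viewed as a move, at cost
$c_{\rm stop}$, to a cost-free absorbing state with $V=w=0$.
\end{proof}

\end{document}
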